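\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\qed}{\hfill$\square$\par\medskip}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\def\Proof{\noindent{\bf Proof.}\quad}

\begin{document}
\title{Bayesian shrinkage prediction with one prior\\ for several future designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian prediction in Normal regression with $d$ coefficients when
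the prior must be chosen before the future design is known. The prior is
required to dominate the uniform prior in Kullback--Leibler risk under each
candidate design separately.

First, we prove a converse to the known superharmonicity condition. Every
prior can be replaced by one that is superharmonic for all the designs under
which the original prior is minimax.

Next, we prescribe the subspaces spanned by the designs. A common prior exists
for all such lists of designs if and only if each subspace has dimension at
least three and any $j$ of them together span at least $j+1$ dimensions. Thus,
for $d\ge3$, one prior serves any $d-1$ nonsingular designs, while for
suitable $d$ designs only the uniform prior is minimax. The proof extends the
trace condition obtained by Eldan, Nazarov and Peres to singular matrices.

Finally, we consider an unknown number of replicates of one design. The least
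relative condition number of the future and past covariances at which no prior
works for all sample sizes is $e^{\Theta(d)}$.
\end{abstract}

\section{Introduction}
Let $y\sim N_d(\mu,\Sigma)$ be observed, where $\mu$ is unknown and
$\Sigma\succ0$ is known. We wish to predict an independent vector
$\tilde y\sim N_{\tilde p}(\tilde X^\top\mu,I_{\tilde p})$, where $\tilde X$
is a $d\times\tilde p$ matrix. The risks below depend on $\tilde X$ only
through $J:=\tilde X\tilde X^\top$, which we call the {\it design}. It may be
singular. Prediction of a sample from $N_d(\mu,\tilde\Sigma)$ is the case
$J=\tilde\Sigma^{-1}$.

For a measure $\pi$ on $\R^d$, put
$m_\pi(z;A):=\int N_d(z;\mu,A)\,\pi(\diff\mu)$. The Bayesian predictive
density and its Kullback--Leibler risk are
$$
p_\pi(\tilde y|y):=\frac{\int p(\tilde y|\mu)p(y|\mu)\,\pi(\diff\mu)}{m_\pi(y;\Sigma)},
\qquad
R_{\rm KL}(\pi,\mu;J):=E_\mu\log\frac{p(\tilde y|\mu)}{p_\pi(\tilde y|y)} .
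$$
By a {\it prior} we mean a nonzero Borel measure such that, for some $C$,
\begin{equation}
m_\pi(z;\Sigma)\le \exp\{C(1+\|z\|^2)\}\quad\mbox{for all } z.
\label{eq:growth}
\end{equation}
This includes all proper priors and all densities of at most exponential
growth. By Lemma \ref{lem:growth}, condition (\ref{eq:growth}) excludes no
measure that is minimax under some nonsingular design.

The predictive density $p_{\rm I}$ based on the uniform prior $\pi_{\rm I}$
has constant risk and is minimax \citep{LB}. When $\tilde\Sigma$ is
proportional to $\Sigma$ and $d\ge3$, \citet{K01} showed that the Stein prior
improves on $\pi_{\rm I}$, and \citet{GLX} extended this to superharmonic
priors. These priors work for every constant of proportionality.

For a general design, define
$$
\Sigma_w:=(\Sigma^{-1}+J)^{-1},\qquad D:=\Sigma-\Sigma_w,\qquad
\Delta_D:=\sum_{i,j}D_{ij}\frac{\partial^2}{\partial\mu_i\partial\mu_j}.
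$$
\citet[Theorem 3.2]{KK} showed that $\Delta_D\pi\le0$ is sufficient for
minimaxity. See also \citet{GX}, and \citet{K15} for an asymptotic theory. The
resulting prior changes with the future design. \citet{KK} also treat priors
that do not, under a risk averaged over rotation invariant distributions of
the covariances.

In this paper we ask how many future designs one prior can serve when nothing
is averaged. Call $\pi$ a {\it common shrinkage prior} for a family of designs
if $p_\pi$ dominates $p_{\rm I}$ under every design in the family. Section
\ref{sec:family} shows that such a prior exists exactly when the operators
$\Delta_D$ have a common bounded strict supersolution. Section
\ref{sec:finite} answers the question: the number is $d-1$ for nonsingular
designs, and a rank condition of Hall type takes its place in general. Section
\ref{sec:regression} shows that the obstruction can arise when only the future
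sample size is unknown.

Point estimation under a class of quadratic losses was studied by \citet{B75}
and \citet{S80}. The matrix superharmonic priors of \citet{MS} are
superharmonic for a whole family of Kronecker product metrics. The closest
mathematical results concern random walks that choose adaptively among several
step distributions. \citet{PPS} showed that a trace condition on the step
covariances implies transience, and they built a recurrent walk from $d$
distributions. \citet{ENP} proved that any $d-1$ positive definite matrices
satisfy the trace condition when $d\ge3$. For nonsingular designs, the
existence half of our answer follows from their theorem and the known
sufficient condition. The new parts are the converse that gives impossibility
over all priors, the rank condition for singular matrices, and the result on
sample sizes.

\section{Prior distributions common to a family of future designs}
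\label{sec:family}
In this section the family of designs is arbitrary. We begin with three
lemmas.

For $A\succeq0$, let $P_Ag(x):=E\,g(x+\xi)$ with $\xi\sim N_d(0,A)$. Put
$$
h:=\log m_\pi(\,\cdot\,;\Sigma),\qquad f:=\log m_\pi(\,\cdot\,;\Sigma_w).
$$
Then $e^h=P_De^f$. Both functions are continuous and are $O(1+\|z\|^2)$ in
absolute value. The lower bounds hold because $\pi$ gives positive mass to
some ball, and the upper bounds follow from (\ref{eq:growth}) and
$\Sigma_w\preceq\Sigma$.

A linear change of $\mu$ reduces $\Sigma$ to $I_d$, and we make this change
whenever it is convenient. Then $J\mapsto D=I_d-(I_d+J)^{-1}$ is a bijection
from $\{J\succeq0\}$ onto $\{0\preceq D\prec I_d\}$, and $J$ and $D$ have the
same range.

The first lemma is the risk identity of \citet{GLX} and \citet{KK}.

\begin{lemma}
\label{lem:risk}
Let $w:=\Sigma_w(\Sigma^{-1}y+\tilde X\tilde y)$. Then
$p_\pi(\tilde y|y)=p_{\rm I}(\tilde y|y)\,e^{f(w)-h(y)}$ and
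$$
R_{\rm KL}(\pi_{\rm I},\mu;J)-R_{\rm KL}(\pi,\mu;J)
=P_{\Sigma_w}f(\mu)-P_\Sigma h(\mu).
$$
In particular, $p_\pi$ is minimax if and only if
$P_\Sigma h\le P_{\Sigma_w}f$.
\end{lemma}

\Proof
Completing the square in $\mu$ gives
$p(y|\mu)p(\tilde y|\mu)=p_{\rm I}(\tilde y|y)N_d(w;\mu,\Sigma_w)$. Integrate
against $\pi$, and use $w\sim N_d(\mu,\Sigma_w)$. \qed

Call a prior {\it regular} if it has a positive $C^2$ density that is bounded
together with its first and second derivatives. The second lemma is the form
of the known sufficient condition that we need.

\begin{lemma}
\label{lem:suff}
(i) If $\pi$ is regular and $\Delta_D\pi<0$ everywhere, then
$R_{\rm KL}(\pi,\mu;J)<R_{\rm KL}(\pi_{\rm I},\mu;J)$ for all $\mu$.

(ii) This applies to $\pi_{B,\gamma}(\mu):=(1+\mu^\top B\mu)^{-\gamma}$ if
$B\succeq0$, $\gamma>0$ and
$$
\tr(DB)\ge2(1+\gamma)\lambda_{\max}(DB)>0 .
$$
\end{lemma}

\Proof
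(i) We have $P_{2D}\pi-\pi=\frac12\int_0^2P_{tD}\Delta_D\pi\,\diff t<0$. By
Jensen's inequality,
$P_Dh\le\log P_De^h=\log P_{\Sigma_w}P_{2D}\pi<f$. Now apply $P_{\Sigma_w}$.

(ii) The prior is regular. With $Q=\mu^\top B\mu$,
$$
\Delta_D\pi_{B,\gamma}=-\frac{2\gamma}{(1+Q)^{1+\gamma}}
\Big\{\tr(DB)-2(1+\gamma)\frac{\mu^\top BDB\mu}{1+Q}\Big\},
$$
and $\mu^\top BDB\mu\le\lambda_{\max}(DB)\,Q$. \qed

The third lemma is the case of exponents $1/2$ and $0$ in the reverse
hypercontractive inequality of \citet{Borell}. We include the standard
semigroup proof.

\begin{lemma}
\label{lem:borell}
If $g$ is continuous and $g(x)\ge\exp\{-C(1+\|x\|^2)\}$, then
$$
2\log P_{2D}\sqrt g\le P_D\log P_Dg .
$$
\end{lemma}

\Proof
Replacing $g$ by $g(x+D^{1/2}\,\cdot\,)$, we may take $D=I_d$. Write $P_t$ for
$P_{tI_d}$. Suppose first that $g$ lies between two positive constants. For
$0\le t\le1$, let $v=P_{2(1-t)}\sqrt g$ and $M=P_t(v^2)$. For $0<t<1$ we have
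$(\partial_t+\frac12\Delta)M=2P_t\|\nabla v\|^2$ and
$\nabla M=2P_t(v\nabla v)$. Therefore
$$
\frac{\diff}{\diff t}P_t\log M
=2P_t\Big[\frac{P_t(v^2)\,P_t\|\nabla v\|^2-\|P_t(v\nabla v)\|^2}{M^2}\Big]\ge0
$$
by the Cauchy--Schwarz inequality. The values of $P_t\log M$ at $t=0$ and
$t=1$ are the two sides of the claim. For general $g$, apply this to
$\max\{\min(g,n),\epsilon\}$. Let $\epsilon\downarrow0$ and then
$n\uparrow\infty$, using monotone convergence. \qed

A minimax prior need not be superharmonic, and it can even be proper
\citep{GLX}. Nevertheless, it can be exchanged for a superharmonic prior
without reference to the design.

\begin{theorem}
\label{thm:converse}
For every prior $\pi$ there is a regular prior $\pi^\sharp$, depending only on
$\pi$ and $\Sigma$, with the following property. If $p_\pi$ is minimax under a
design $J$, then one of two cases holds:

(a) $\Delta_D\pi^\sharp<0$ everywhere;

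(b) $\Delta_D\pi^\sharp=0$ everywhere, $\pi$ is invariant under translations
by $\ran D$, and $p_\pi=p_{\rm I}$.
\end{theorem}

\Proof
Take $\Sigma=I_d$, and define
$$
F:=P_\Sigma h,\qquad u:=e^{F/2},\qquad v:=\frac{u}{1+u}.
$$
These functions do not involve $J$. Suppose that $p_\pi$ is minimax under $J$.

First, we show that $P_{2D}v\le v$. Let $\xi\sim N_d(0,\Sigma_w)$ and
$\eta\sim N_d(0,D)$ be independent. By Jensen's inequality in $\xi$ and the
identity $P_De^f=e^h$,
$$
E\exp\{P_{\Sigma_w}f(x+\eta)-P_{\Sigma_w}h(x)\}
\le E\exp\{f(x+\xi+\eta)-h(x+\xi)\}=1 .
$$
Minimaxity gives $F\le P_{\Sigma_w}f$, so $\log P_De^F\le P_{\Sigma_w}h$.
Applying $P_D$ and Lemma \ref{lem:borell}, we obtain
$$
2\log P_{2D}u\le P_D\log P_De^F\le P_DP_{\Sigma_w}h=F .
$$
Thus $P_{2D}u\le u$. Since $t/(1+t)$ is increasing and strictly concave,
\begin{equation}
P_{2D}v\le\frac{P_{2D}u}{1+P_{2D}u}\le v .
\label{eq:discrete}
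\end{equation}

Next, we find one smoothing kernel that turns (\ref{eq:discrete}) into a
differential inequality for every $D$. Let $\tau$ be the real Schwartz
function on $\R^d$ whose Fourier transform is
$\|\zeta\|^2/(e^{\|\zeta\|^2}-1)$. It has integral one, but we do not need it
to be nonnegative. Put
$$
T_Dg(x):=\int g(x-D^{1/2}z)\tau(z)\,\diff z .
$$
Choose $\delta>0$, depending only on $d$, such that
$$
\int|\tau(z)|\{(1+\delta\|z\|)^{d+1}-1\}\,\diff z\le\frac12 ,
$$
and let $\kappa(x):=(1+\delta\|x\|)^{-d-1}$. Because $D\preceq I_d$,
$$
\Big|\frac{\kappa(x-D^{1/2}z)}{\kappa(x)}-1\Big|\le(1+\delta\|z\|)^{d+1}-1 .
$$
Hence $T_D\kappa\ge\kappa/2>0$ for every design. Define
$$
\pi^\sharp:=P_{2I_d}(\kappa*v).
$$
This prior is regular, since $\kappa$ is integrable and $0<v<1$.

With $s=\zeta^\top D\zeta$, the operators $-\Delta_D$, $P_{2D}$ and $T_D$ have
Fourier multipliers $s$, $e^{-s}$ and $s/(e^s-1)$. From
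$se^{-s}=(1-e^{-s})\,s/(e^s-1)$ and $I_d=\Sigma_w+D$, we get
$$
-\Delta_DP_{2I_d}=P_{2\Sigma_w}T_D(1-P_{2D}).
$$
Both sides are convolutions with integrable kernels, so the identity applies
to bounded functions. Consequently,
\begin{equation}
-\Delta_D\pi^\sharp=P_{2\Sigma_w}\big[(T_D\kappa)*(v-P_{2D}v)\big].
\label{eq:sharp}
\end{equation}
The function $v-P_{2D}v$ is continuous and nonnegative. If it is not
identically zero, (\ref{eq:sharp}) gives (a).

Otherwise $\Delta_D\pi^\sharp=0$ and equality holds throughout
(\ref{eq:discrete}). By strict concavity, $u$ is constant on each set
$x+\ran D$, and so is $F$. Gaussian convolution is injective, by uniqueness of
Laplace transforms. Hence $h$, and then $\pi$, are invariant under
translations by $\ran D$. Then $f$ is also invariant, and
$h=\log P_De^f=f$. Finally,
$w-y=\Sigma_w\tilde X(\tilde y-\tilde X^\top y)$ lies in $\ran D$. Thus
$f(w)=h(y)$, and $p_\pi=p_{\rm I}$ by Lemma \ref{lem:risk}. \qed

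Theorem \ref{thm:converse} and Lemma \ref{lem:suff}(i) give the following
criterion.

\begin{corollary}
\label{cor:iff}
A family of designs has a common shrinkage prior if and only if some regular
prior satisfies $\Delta_D\pi<0$ everywhere for every design in the family.
\end{corollary}

For rotation invariant families the criterion is explicit.

\begin{corollary}
\label{cor:rot}
Let $\Sigma=I_d$. A nonempty family of nonzero designs that is closed under
orthogonal conjugation has a common shrinkage prior if and only if
$\inf\tr D/\lambda_{\max}(D)>2$, where the infimum is over the family.
\end{corollary}

\Proof
If the infimum exceeds $2$, use Lemma \ref{lem:suff}(ii) with $B=I_d$.
Otherwise the matrices $D/\lambda_{\max}(D)$ have in their closure a matrix
$A$ with $\lambda_{\max}(A)=1$ and $\tr A\le2$. A prior as in Corollary
\ref{cor:iff} would satisfy $\Delta_{A'}\pi\le0$ for every orthogonal
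conjugate $A'$ of $A$. Given $x\ne0$, choose $A'$ with $A'x=x$. For
$r=\|x\|$ and $\rho=\log r-1/r$, we have at $x$
$$
\Delta_{A'}\rho=\rho''+(\tr A-1)\rho'/r\le\rho''+\rho'/r=-r^{-3}.
$$
By Lemma \ref{lem:liouville}, $\pi$ is constant, which contradicts
$\Delta_D\pi<0$. \qed

\begin{example}
\rm
Suppose we know only that $a\Sigma\preceq\tilde\Sigma\preceq b\Sigma$, where
$0<a\le b$. For $\Sigma=I_d$ we have $D=(I_d+\tilde\Sigma)^{-1}$, and the
infimum above is $1+(d-1)(1+a)/(1+b)$. A common shrinkage prior therefore
exists if and only if
$$
1+b<(d-1)(1+a).
$$
For $d=3$, the range $\Sigma\preceq\tilde\Sigma\preceq3\Sigma$ is already too
wide.
\end{example}

\section{Prior distributions for finitely many future designs}
\label{sec:finite}
In this section we prove the main theorem. It rests on the following fact
about matrices.

\begin{proposition}
\label{prop:balance}
Let $D_1,\dots,D_k$ be positive semidefinite $d\times d$ matrices with
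$\rank\sum_{i\in K}D_i\ge\max(3,|K|+1)$ for every nonempty
$K\subseteq\{1,\dots,k\}$. Then there is $B\succ0$ such that
\begin{equation}
\tr(D_iB)>2\lambda_{\max}(D_iB),\qquad i=1,\dots,k .
\label{eq:trace}
\end{equation}
\end{proposition}

Inequality (\ref{eq:trace}) is the trace condition of \citet{PPS}, whose
Remark 2.5 concerns two matrices of rank three. For positive definite
matrices, Proposition \ref{prop:balance} is the factor-two case of Theorem 1
of \citet{ENP}. Their perturbation argument uses invertibility. We instead
count complex common zeros of the quadratic forms.

\begin{theorem}
\label{thm:main}
Fix $\Sigma\succ0$ and subspaces $V_1,\dots,V_k$ of $\R^d$. The following are
equivalent.

(i) Every list of designs $J_1,\dots,J_k$ with $\ran J_i=V_i$ has a common
shrinkage prior.

(ii) $\dim\sum_{i\in K}V_i\ge\max(3,|K|+1)$ for every nonempty
$K\subseteq\{1,\dots,k\}$.

\noindent
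Under (ii), the prior can be taken of the form $(1+\mu^\top B\mu)^{-\gamma}$
with $B\succ0$ and $\gamma>0$, and it lowers each of the $k$ risks at every
$\mu$.
\end{theorem}

\begin{corollary}
\label{cor:count}
Let $d\ge3$. Any $d-1$ nonsingular designs have a common shrinkage prior.
There are $d$ nonsingular designs such that the only priors that are minimax
under all of them are the multiples of $\pi_{\rm I}$.
\end{corollary}

\noindent{\bf Proof of Proposition \ref{prop:balance}.}\quad
Consider the compact convex sets
$$
\mathcal C_i:=\{D_i^{1/2}(I_d-2M)D_i^{1/2}:\ M\succeq0,\ \tr M=1\}.
$$
For $B\succeq0$, the minimum of $\tr(BC)$ over $C\in\mathcal C_i$ is
$\tr(D_iB)-2\lambda_{\max}(D_iB)$. If the convex hull of
$\bigcup_i\mathcal C_i$ contains no negative semidefinite matrix, strict
separation from that cone gives $B\succeq0$ satisfying (\ref{eq:trace}).
Adding a small multiple of $I_d$ then finishes the proof.

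Suppose instead that $\sum_{i\in K}\alpha_iC_i\preceq0$ for some nonempty $K$,
some $\alpha_i>0$ and some $C_i\in\mathcal C_i$. Take $K$ as small as
possible. After discarding the other matrices and absorbing $\alpha_i$ into
$D_i$, we may write
$$
H:=\sum_{i=1}^kC_i\preceq0,\qquad C_i=D_i^{1/2}(I_d-2M_i)D_i^{1/2}.
$$
Let $U\subseteq\C^d$ be the complex range of $\sum_iD_i$. By assumption,
$\dim U\ge k+1$. Below, $x^\top$ is the transpose and $x^*$ is the conjugate
transpose.

First, let $x\in\C^d$ satisfy $x^\top D_ix=0$, and write
$D_i^{1/2}x=a+\sqrt{-1}\,b$ with $a,b$ real. Then $\|a\|=\|b\|$ and
$a^\top b=0$. If $\Pi$ is the orthogonal projection onto the span of $a$ and
$b$, then
\begin{equation}
x^*C_ix=2\|a\|^2\{1-\tr(M_i\Pi)\}\ge0 .
\label{eq:iso}
\end{equation}
When $D_ix\ne0$, equality forces $M_i=\Pi M_i\Pi$.

We use the affine dimension theorem: the common zero set of $m$ homogeneous
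polynomials of positive degree on $\C^n$ has dimension at least $n-m$
\citep[Proposition I.7.1]{Hartshorne}. It shows that
$$
Z:=\{x\in U:\ x^\top D_ix=0\mbox{ for all } i\}
$$
contains a nonzero vector. Choose $z\in Z$ for which $S:=\{i:D_iz\ne0\}$ is as
large as possible. Then $S$ is nonempty. Since $z^*Hz\le0$, equality holds in
(\ref{eq:iso}) at $x=z$ for every $i$.

Next, we describe $C_i$ for $i\in S$. Let $c_i:=D_iz$ and
$\zeta_i:=D_i^{1/2}z=a_i+\sqrt{-1}\,b_i$. The corresponding projection is
$\Pi_i=\RE(\zeta_i\zeta_i^*)/\|a_i\|^2$. The symmetric matrix $\Pi_i-2M_i$ has
trace zero and is supported on the plane $\ran\Pi_i$. Such matrices are
spanned by $a_ia_i^\top-b_ib_i^\top$ and $a_ib_i^\top+b_ia_i^\top$, so
$\Pi_i-2M_i=\RE(\omega_i\zeta_i\zeta_i^\top)$ for some $\omega_i\in\C$. With
$E_i:=D_i^{1/2}(I_d-\Pi_i)D_i^{1/2}\succeq0$, we obtain
\begin{equation}
C_i=E_i+\RE(\omega_ic_ic_i^\top),\qquad
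D_i=E_i+\frac{\RE(c_ic_i^*)}{\|a_i\|^2}.
\label{eq:split}
\end{equation}
Here $E_i\ne0$, because $\rank D_i\ge3$. It follows that $\omega_i\ne0$.
Indeed, otherwise $C_i=E_i$ would be nonzero and positive semidefinite. For
$k=1$ this contradicts $H\preceq0$. For $k>1$ it gives $H-C_i\preceq0$,
contrary to the minimality of $K$.

Now define
$$
W:=\{x\in U:\ c_i^\top x=0\mbox{ for } i\in S,\quad
x^\top D_ix=0\mbox{ for } i\notin S\},
$$
and let $x\in W$. By (\ref{eq:split}), $x^*C_ix=x^*E_ix\ge0$ for $i\in S$. By
(\ref{eq:iso}), $x^*C_ix\ge0$ for $i\notin S$. Since $H\preceq0$, we conclude
that $Hx=0$ and that $E_ix=0$ for $i\in S$. Thus (\ref{eq:split}) gives
\begin{equation}
C_ix=\tfrac12\,\bar\omega_i(c_i^*x)\,\bar c_i,\qquad
D_ix=\frac{c_i^*x}{2\|a_i\|^2}\,c_i\qquad(i\in S).
\label{eq:action}
\end{equation}
In particular, $x^\top D_ix=0$ and $z^\top D_ix=0$ for all $i$, so
$z+tx\in Z$ for every $t$. For small $t\ne0$ we still have $D_i(z+tx)\ne0$ for
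$i\in S$. The maximality of $S$ therefore gives
\begin{equation}
D_ix=0,\quad\mbox{and hence}\quad C_ix=0\qquad(i\notin S).
\label{eq:outside}
\end{equation}
So the quadratic equations defining $W$ may be replaced by the linear
equations $D_ix=0$, and $W$ is a linear subspace.

Finally, we bound $\dim W$ in two ways. Let $r$ be the dimension of the
complex span of $\{c_i:i\in S\}$. The original definition of $W$ needs only
$r$ linear and $k-|S|$ quadratic equations. By the dimension theorem,
$$
\dim W\ge(k+1)-r-(k-|S|)=|S|-r+1 .
$$
On the other hand, $Hx=0$ together with (\ref{eq:action}) and
(\ref{eq:outside}) gives $\sum_{i\in S}\bar\omega_i(c_i^*x)\bar c_i=0$ for
$x\in W$. Hence the linear map $x\mapsto(\bar\omega_i\,c_i^*x)_{i\in S}$ sends
$W$ into the space of linear relations among the $\bar c_i$, which has
dimension $|S|-r$. The map is injective. For if $x$ is in its kernel, then
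$c_i^*x=0$ for $i\in S$, since $\omega_i\neq0$. Then $D_ix=0$ for all $i$, and
$x\in U$ implies $x=0$. Therefore $\dim W\le|S|-r$, a contradiction. \qed

\noindent{\bf Proof of Theorem \ref{thm:main} and Corollary \ref{cor:count}.}\quad
Reducing $\Sigma$ to $I_d$ moves all the $V_i$ by one invertible map. So we
may assume that $\Sigma=I_d$ and $\ran D_i=V_i$. Under (ii), take $B$ from
Proposition \ref{prop:balance} and apply Lemma \ref{lem:suff}(ii) with
$$
\gamma=\min_i\frac{\tr(D_iB)}{2\lambda_{\max}(D_iB)}-1>0 .
$$

Suppose that (ii) fails. Assume first that $\dim V_i\le2$ for some $i$, and
let $p_\pi$ be minimax under $J_i$. In suitable linear coordinates on $V_i$,
the restriction of $\pi^\sharp$ is a bounded superharmonic function of at most
two variables. It is therefore constant, and $\Delta_{D_i}\pi^\sharp(0)=0$.
Theorem \ref{thm:converse} gives $p_\pi=p_{\rm I}$ under $J_i$, so (i) fails.

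Now assume that $\dim V_i\ge3$ for all $i$. Take a minimal nonempty $K$ for
which $V:=\sum_{i\in K}V_i$ has dimension at most $n:=|K|$. Then $n\ge3$.
Removing one index and using minimality shows that $\dim V=n$. Thus any $j$ of
the subspaces indexed by $K$ span at least $j$ dimensions. By the theorem of
\citet{Rado}, this condition guarantees linearly independent vectors
$a_i\in V_i$, $i\in K$. They form a basis of $V$.

Let $\Pi_{V_i}$ be the orthogonal projection onto $V_i$. For $i\in K$, choose
the design with
$$
D_i=c\,(a_ia_i^\top+\epsilon\,\Pi_{V_i}),
$$
where $\epsilon>0$, and $c>0$ is so small that $D_i\prec I_d$. Choose the
remaining designs arbitrarily. In the coordinates on $V$ given by the basis
$(a_i)$, the operator $c^{-1}\Delta_{D_i}$ becomes $\Delta_{A_i}$, where
$A_i\succeq0$ and $A_i\to e_ie_i^\top$ as $\epsilon\to0$. Fix $\epsilon$ small
enough for Lemma \ref{lem:band} to apply.

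If $p_\pi$ is minimax under all these designs, Theorem \ref{thm:converse} and
Lemma \ref{lem:band} show that $\pi^\sharp$ is constant on $V$. So case (b) of
Theorem \ref{thm:converse} holds for each $i\in K$, and (i) fails.

For the corollary, take all $V_i=\R^d$. Then (ii) says that $k\le d-1$. For
$k=d$, case (b) says that $\pi$ is invariant under all translations, so it is
a multiple of Lebesgue measure. \qed

\section{Application to linear regression with an unknown future sample size}
\label{sec:regression}
In this section we consider training responses distributed as
$N_p(X^\top\beta,\sigma^2I_p)$ and future responses distributed as
$N_{\tilde p}(\tilde X^\top\beta,\tilde\sigma^2I_{\tilde p})$. The variances
are known, and $X$ is a $d\times p$ matrix of rank $d$. The least squares
estimator is sufficient and plays the role of $y$, with
$$
\mu=\beta,\qquad\Sigma=\sigma^2(XX^\top)^{-1},\qquad
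J=\tilde\sigma^{-2}\tilde X\tilde X^\top .
$$
For candidate matrices $\tilde X_1,\dots,\tilde X_k$, condition (ii) of
Theorem \ref{thm:main} says that each has rank at least three and that any $j$
of them, placed side by side, have rank at least $j+1$. It does not involve
$X$. The matrix $B$ can be computed from the linear matrix inequalities
$B\succ0$ and $2D_i^{1/2}BD_i^{1/2}\prec\tr(D_iB)I_d$.

Now suppose that one nonsingular design $J=\tilde\Sigma^{-1}$ is known, but
the number $t$ of its replicates is not. The candidate designs are $tJ$. By
the chain rule, $R_{\rm KL}(\pi,\beta;tJ)$ is also the cumulative risk of
predicting the $t$ replicates one at a time while updating the posterior. A
common shrinkage prior is thus one that is ahead of the uniform prior at every
horizon. We allow all real $t>0$.

\begin{theorem}
\label{thm:horizon}
Let $d\ge3$, and let $s_1\le\dots\le s_d$ be the eigenvalues of
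$\Sigma^{-1}\tilde\Sigma$.

(i) If $s_{i+2}<4s_i$ for some $i$, then the designs $tJ$, $t>0$, have a
common shrinkage prior. This is the case whenever $s_d/s_1<2^{d-2}$.

(ii) Let $q=4\cdot10^8$. If $s_{i+1}\ge qs_i$ for all $i$, then the only
priors that are minimax for all of $t=s_1,\dots,s_d$ are the multiples of
$\pi_{\rm I}$.
\end{theorem}

\Proof
Take $\Sigma=I_d$ and $\tilde\Sigma=\diag(s_l)$. The design $tJ$ then has
$D_t=\diag\{t/(t+s_l)\}$.

(i) Let $r:=(s_{i+2}/s_i)^{1/2}<2$. Let $B$ be diagonal, with entries
$\sqrt{s_l}$ for $l=i,i+1,i+2$ and zeros elsewhere. The nonzero eigenvalues of
$D_tB$ are the values of $t\sqrt s/(t+s)$ at $s=s_i,s_{i+1},s_{i+2}$. Since
$$
\Big|\frac{\diff}{\diff\log s}\log\frac{\sqrt s}{t+s}\Big|
=\Big|\frac12-\frac{s}{t+s}\Big|\le\frac12,
$$
any two of them have ratio at most $r$. Hence
$\tr(D_tB)\ge(1+2/r)\lambda_{\max}(D_tB)$ for all $t$, and Lemma
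\ref{lem:suff}(ii) applies with $\gamma=1/r-1/2$. If there is no such $i$,
then $s_d/s_1\ge4^{\lfloor(d-1)/2\rfloor}\ge2^{d-2}$.

(ii) In the coordinates $x_l=s_l^{1/4}\mu_l$,
$$
\Delta_{D_{s_j}}=\frac{\sqrt{s_j}}2\sum_l a_{lj}\frac{\partial^2}{\partial x_l^2},
\qquad a_{lj}:=\frac{2\sqrt{s_ls_j}}{s_l+s_j}.
$$
We have $a_{jj}=1$, and $a_{lj}\le2q^{-|l-j|/2}\le10^{-4|l-j|}$ for $l\ne j$.
If $p_\pi$ is minimax for these $d$ values of $t$, then $\pi^\sharp$ is
constant by Theorem \ref{thm:converse} and Lemma \ref{lem:band}. So case (b)
holds with $\ran D=\R^d$, and $\pi$ is translation invariant. \qed

For $\Sigma=I_d$ and $\tilde\Sigma=\diag(1,q,\dots,q^{d-1})$, the sample sizes
in (ii) are integers. By Corollary \ref{cor:count}, omitting any one of them
restores a common shrinkage prior. Because $q$ does not depend on $d$, the
infimum of the condition numbers $s_d/s_1$ at which the designs $tJ$ have no
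common shrinkage prior lies between $2^{d-2}$ and $q^{d-1}$.

\section{Conclusions and discussions}
We have determined how many future designs one shrinkage prior can always
serve. For $d\ge3$ and nonsingular designs the number is $d-1$, and for
designs with prescribed ranges the answer is the rank condition of Theorem
\ref{thm:main}. The results hold in finite samples. The negative ones need no
assumption of symmetry or smoothness on the prior.

With proportional covariances, one Stein prior serves every future sample
size. By Theorem \ref{thm:horizon}, a prior with this property continues to
exist until the condition number is exponentially large in $d$, after which it
may fail to exist. We have not optimized $q$, and the exact exponential rate
remains open. We make no claim that the priors $\pi_{B,\gamma}$ are
admissible.

Proposition \ref{prop:balance} also has a consequence for random walks.
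Theorem 1.3 of \citet{PPS} states that a walk choosing adaptively among
finitely many centered step distributions with $2+\epsilon$ moments is
transient if their covariances satisfy (\ref{eq:trace}). Our rank condition
therefore implies transience even when each step distribution is supported on
a proper subspace.

\appendix
\section{Growth of the marginal distribution}

\begin{lemma}
\label{lem:growth}
Let $\pi$ be a nonzero Borel measure with $m_\pi(z;\Sigma)<\infty$ for all
$z$. If $p_\pi$ is minimax under a nonsingular design, then (\ref{eq:growth})
holds.
\end{lemma}

\Proof
Take $\Sigma=I_d$. Since $\Sigma_w\prec I_d$, maximizing over $\mu$ gives
$$
N_d(z;\mu,\Sigma_w)/N_d(0;\mu,I_d)\le\exp\{C(1+\|z\|^2)\}.
$$
Thus $f$ has a quadratic upper bound. Both $f$ and $h$ have quadratic lower
bounds, so Lemma \ref{lem:risk} remains valid if $P_\Sigma h=+\infty$ is
allowed. The function $h(z)+\|z\|^2/2$ is the logarithm of a Laplace transform
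and is therefore convex. Jensen's inequality and minimaxity give
$h\le P_\Sigma h+d/2\le P_{\Sigma_w}f+d/2$, which is at most quadratic. \qed

\section{Constancy of bounded supersolutions}
The first lemma is the usual Lyapunov function argument.

\begin{lemma}
\label{lem:liouville}
Let $\mathcal A$ be a set of positive semidefinite $n\times n$ matrices.
Suppose that $\rho\in C^2(\R^n\setminus\{0\})$ tends to $+\infty$ at infinity,
and that for each $x\ne0$ some $A\in\mathcal A$ has $\Delta_A\rho(x)<0$. Then
every bounded $v\in C^2(\R^n)$ with $\Delta_Av\le0$ for all $A\in\mathcal A$
is constant.
\end{lemma}

\Proof
For $r,\epsilon>0$, the function $v+\epsilon\rho$ attains its minimum on
$\{\|x\|\ge r\}$. At an interior minimum its Hessian would be positive
semidefinite, whereas $\Delta_A(v+\epsilon\rho)<0$ there for some $A$. So the
minimum is attained on $\|x\|=r$. Letting $\epsilon\to0$ and then $r\to0$
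gives $v(x)\ge v(0)$ for all $x$. The same applies to every translate of $v$,
so $v$ is constant. \qed

The next proof favors the largest coordinate, as does the recurrent walk in
Theorem 1.5 of \citet{PPS}. We use a different Lyapunov function to obtain a
constant that does not depend on the dimension.

\begin{lemma}
\label{lem:band}
Let $\theta=10^{-4}$. For $j=1,\dots,n$, let $A_j=\diag(a_{1j},\dots,a_{nj})$
with $a_{jj}=1$ and $0\le a_{lj}\le\theta^{|l-j|}$. Then every bounded
$v\in C^2(\R^n)$ with $\Delta_{A_j}v\le0$ for all $j$ is constant. The same
holds for positive semidefinite matrices sufficiently close to
$A_1,\dots,A_n$.
\end{lemma}

\Proof
Define
$$
Q_i(x):=\sum_{l=1}^n\theta^{|i-l|}x_l^2,\qquad
\rho(x):=\sum_{i=1}^nQ_i(x)^{1/4}.
$$
The function $\rho$ is positive and smooth away from the origin, and it is
homogeneous of degree $1/2$. By Lemma \ref{lem:liouville}, it suffices to show
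that $\Delta_{A_j}\rho<0$ on $\{x:|x_j|=\max_l|x_l|=1\}$. This set is compact,
so the inequality then persists under small perturbations of $A_j$.

Differentiation gives
$$
\Delta_{A_j}\rho=\frac12\sum_iQ_i^{-3/4}\sum_la_{lj}\theta^{|i-l|}
-\frac34\sum_iQ_i^{-7/4}\sum_la_{lj}\theta^{2|i-l|}x_l^2 .
$$
Let $\nu=(1+\theta)/(1-\theta)$ and $m=|i-j|$. On the set above,
$Q_i\ge\theta^m$ and $Q_j\le\nu$. Moreover,
$$
\sum_la_{lj}\theta^{|i-l|}\le\sum_{l\in\mathbb Z}\theta^{|l-j|+|i-l|}
=\theta^m\Big(m+1+\frac{2\theta^2}{1-\theta^2}\Big)\le\nu(m+1)\theta^m .
$$
Among the negative terms, keep only the one with $i=l=j$. Since
$\theta^{1/4}=1/10$,
$$
\Delta_{A_j}\rho\le\frac\nu2\sum_{l\in\mathbb Z}\frac{|l|+1}{10^{|l|}}
-\frac34\nu^{-7/4}
=\frac{119}{162}\,\nu-\frac34\nu^{-7/4}<0.735-0.749<0 .
$$
\qed

\begin{thebibliography}{14}

\bibitem[Borell(1982)]{Borell}
\textsc{Borell, C.} (1982).
Positivity improving operators and hypercontractivity.
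\textit{Mathematische Zeitschrift} \textbf{180}, 225--234.

\bibitem[Brown(1975)]{B75}
\textsc{Brown, L.~D.} (1975).
Estimation with incompletely specified loss functions (the case of several
location parameters).
\textit{Journal of the American Statistical Association} \textbf{70}, 417--427.

\bibitem[Eldan et~al.(2018)]{ENP}
\textsc{Eldan, R.}, \textsc{Nazarov, F.} \& \textsc{Peres, Y.} (2018).
How many matrices can be spectrally balanced simultaneously?
\textit{Israel Journal of Mathematics} \textbf{224}, 385--406. arXiv:1606.01680.

\bibitem[George et~al.(2006)]{GLX}
\textsc{George, E.~I.}, \textsc{Liang, F.} \& \textsc{Xu, X.} (2006).
Improved minimax predictive densities under Kullback--Leibler loss.
\textit{Annals of Statistics} \textbf{34}, 78--91.

\bibitem[George \& Xu(2008)]{GX}
\textsc{George, E.~I.} \& \textsc{Xu, X.} (2008).
Predictive density estimation for multiple regression.
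\textit{Econometric Theory} \textbf{24}, 528--544.

\bibitem[Hartshorne(1977)]{Hartshorne}
\textsc{Hartshorne, R.} (1977).
\textit{Algebraic Geometry}. New York: Springer.

\bibitem[Kobayashi \& Komaki(2008)]{KK}
\textsc{Kobayashi, K.} \& \textsc{Komaki, F.} (2008).
Bayesian shrinkage prediction for the regression problem.
\textit{Journal of Multivariate Analysis} \textbf{99}, 1888--1905.
arXiv:math/0701583.

\bibitem[Komaki(2001)]{K01}
\textsc{Komaki, F.} (2001).
A shrinkage predictive distribution for multivariate Normal observables.
\textit{Biometrika} \textbf{88}, 859--864.

\bibitem[Komaki(2015)]{K15}
\textsc{Komaki, F.} (2015).
Asymptotic properties of Bayesian predictive densities when the distributions
of data and target variables are different.
\textit{Bayesian Analysis} \textbf{10}, 31--51.

\bibitem[Liang \& Barron(2004)]{LB}
\textsc{Liang, F.} \& \textsc{Barron, A.} (2004).
Exact minimax strategies for predictive density estimation, data compression,
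and model selection.
\textit{IEEE Transactions on Information Theory} \textbf{50}, 2708--2726.

\bibitem[Matsuda \& Strawderman(2022)]{MS}
\textsc{Matsuda, T.} \& \textsc{Strawderman, W.~E.} (2022).
Estimation under matrix quadratic loss and matrix superharmonicity.
\textit{Biometrika} \textbf{109}, 503--519.

\bibitem[Peres et~al.(2013)]{PPS}
\textsc{Peres, Y.}, \textsc{Popov, S.} \& \textsc{Sousi, P.} (2013).
On recurrence and transience of self-interacting random walks.
\textit{Bulletin of the Brazilian Mathematical Society} \textbf{44}, 841--867.
Numbering as in arXiv:1203.3459.

\bibitem[Rado(1942)]{Rado}
\textsc{Rado, R.} (1942).
A theorem on independence relations.
\textit{Quarterly Journal of Mathematics} \textbf{13}, 83--89.

\bibitem[Shinozaki(1980)]{S80}
\textsc{Shinozaki, N.} (1980).
Estimation of a multivariate normal mean with a class of quadratic loss
functions.
\textit{Journal of the American Statistical Association} \textbf{75}, 973--976.

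\end{thebibliography}

\end{document}
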